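\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{ex}[thm]{Example}

\newcommand{\sA}{\mathcal{A}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sT}{\mathcal{T}}

\title{Effective Concept Classes, Discrepancy, and the Turing Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which oracles can produce representative samples for Calvert's
effective concept classes.  In VC dimension $d$, the optimal discrepancy
$O(n^{1/2-1/(2d)})$ is attained exactly by the oracles of PA degree over
$\emptyset'$, and discrepancy $O(\sqrt{n\log\log n})$ exactly by those
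that compute a $2$-random real.  Both thresholds are sharp: for $d\geq2$,
every computable rate strictly between them is attained by a strictly
intermediate set of oracles.  For $d=1$ the lower threshold is $\log n$.
\end{abstract}

\maketitle

\section{Introduction}

A concept class of finite VC dimension is learnable because it has good
samples, that is, finite lists of points on which every concept occurs
with nearly the right frequency \cite{BEHW,VC}.  This paper measures, in
the Turing degrees, how hard it is to produce such samples, and how the
difficulty depends on their quality.

Calvert \cite{Calvert} introduced effective concept classes, whose
concepts are $\Pi^0_1$ classes, and showed that learnability is
$\Sigma^0_3$-complete among them.  Later work has concentrated on the
computability of the learner, over discrete \cite{Agarwal,DKRS,Sterkenburg}
and continuous \cite{Ackerman} instance spaces, with the sample supplied
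from outside.  In algorithmic randomness, Becher and Grigorieff \cite{BG}
studied equidistribution on effectively open sets, and Bienvenu and Porter
\cite{BP} studied $\Pi^0_1$ classes whose members no probabilistic
algorithm can produce.  We know of no earlier work on the degrees of good
samples.  The result nearest to ours, in form and in method, concerns
other objects.

\begin{thm}[Greenberg, Miller, and Nies \cite{GMN}]
Every martingale that majorizes the optimal c.e.\ supermartingale has PA
degree, but some compression function for prefix-free Kolmogorov
complexity does not have PA degree.
\end{thm}

We will find both behaviors in one problem, on the two sides of a sharp
threshold.  Samples of optimal quality require a PA degree over
$\emptyset'$.  In dimension $d\geq2$, any computable loss of quality that
tends to infinity, however slowly, removes this requirement.  Random
oracles nevertheless remain insufficient until a second threshold, at the
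rate of the law of the iterated logarithm.  The full statement is
Theorem~\ref{main}.

\subsection{Samples and Discrepancy}

Throughout, $\lambda$ is the fair-coin measure on $2^\omega$, and
logarithms are to base $2$.  A family of sets \emph{shatters} a finite set
$Y$ if every subset of $Y$ is its trace $c\cap Y$ for some member $c$.  The
\emph{VC dimension} of the family is the supremum of the sizes of the sets
it shatters.

\begin{dfn}
A \emph{sample} of size $n$ is a tuple $T=(x_1,\dots,x_n)$ of points of
$2^\omega$, with repetitions allowed.  For a Borel set $c$ and a family
$\sC$ of Borel sets, put
\[D(T,c)=|\{j:x_j\in c\}|-n\lambda(c),\qquad
D(T,\sC)=\sup_{c\in\sC}|D(T,c)|.\]
We call $D(T,\sC)$ the \emph{discrepancy} of $T$ on $\sC$.
\end{dfn}

If $D(T,\sC)\leq\epsilon n$, then $T$ meets every concept of measure
greater than $\epsilon$, so it is an $\epsilon$-transversal in the sense of
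\cite{BEHW,Calvert}.  When $\sC$ consists of the symmetric differences
between the hypotheses and a target, the same inequality says that every
empirical error is within $\epsilon$ of the true error.

Random samples have discrepancy $O(\sqrt n)$.  The following form of this
fact combines Dudley's entropy bound with the bounded differences
inequality; see \cite[Chapters 2--4]{DL}.

\begin{thm}\label{conc}
There is an absolute constant $C_0$ with the following property.  If $\sC$
is a countable family of Borel sets of VC dimension at most $d$, where
$d\geq1$, and $T$ consists of $n$ independent $\lambda$-distributed points,
then for all $t>0$,
\[\Pr\left[D(T,\sC)>C_0\sqrt{dn}+t\right]\leq\exp(-2t^2/n).\]
\end{thm}

Better samples come from colorings.  For $\chi:Y\to[-1,1]$ and
$U\subseteq Y$, write $\chi(U)=\sum_{y\in U}\chi(y)$.  A \emph{coloring}
takes only the values $\pm1$, and its discrepancy on a system $\sT$ of
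subsets of $Y$ is $\max_{U\in\sT}|\chi(U)|$.

\begin{thm}[Matou\v{s}ek \cite{Mat95}]\label{mat}
Let $d>1$.  Suppose that a system of subsets of an $m$-element set has at
most $Ck^d$ traces on each $k$-element subset, for every $k\geq1$.  Then
it has a coloring of discrepancy at most $C'm^{1/2-1/(2d)}$, where $C'$
depends only on $C$ and $d$.
\end{thm}

\begin{thm}[Haussler \cite{Haussler}, in dimension one]\label{haus}
Let $1\leq\delta\leq k$ be integers.  If a system of subsets of a
$k$-element set has VC dimension at most $1$, and its members pairwise
differ in at least $\delta$ points, then it has at most $30k/\delta$
members.
\end{thm}

We will use the functions
\[r_d(n)=n^{\frac12-\frac1{2d}},\qquad
r_d^*(n)=\begin{cases}\log(2n)&\text{if }d=1,\\ r_d(n)&\text{if }d\geq2,\end{cases}
\qquad L(n)=\sqrt{n\log\log n}.\]

\subsection{Randomness and PA Degrees}

\begin{dfn}\rule{0in}{0in}
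\begin{enumerate}
\item A real is \emph{$2$-random} if it lies outside $\bigcap_kU_k$
  whenever the $U_k$ are uniformly $\Sigma^0_2$ classes with
  $\lambda(U_k)\leq2^{-k}$.
\item An oracle $A$ is \emph{PA over $Z$}, written $A\gg Z$, if it computes
  some $f:\mathbb N\to\{0,1\}$ with $f(e)\neq\varphi^Z_e(e)$ whenever
  $\varphi_e^Z(e)$ is defined.
\end{enumerate}
\end{dfn}

The following facts are standard; see \cite{DH}.  There is a
$\Pi^0_1(\emptyset')$ class of measure at least $1/2$ whose members are all
$2$-random, and every $2$-random $R$ satisfies
$R'\equiv_TR\oplus\emptyset'$.  We have $Z'\gg Z$.  If $A\gg Z$, then $A$
computes $Z$ and a member of each nonempty computably bounded $\Pi^0_1(Z)$
class.  If $A\gg Z$, there is also an $A_0$ with $A\gg A_0\gg Z$
\cite{Simpson}.  Finally, the set of $R$ with $R\oplus Z\gg Z$ is null, by
the relativization of a theorem of Jockusch and Soare \cite{JS}.

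\section{Concept Classes and Sampling Schemes}

\begin{dfn}[Calvert \cite{Calvert}]
A \emph{weakly effective concept class} is a computable sequence of indices
for $\Pi^0_1$ classes $c_i\subseteq2^\omega$.  It is an \emph{effective
concept class} if each $c_i$ is also computable as a closed set, so that
one can decide which cylinders it meets.
\end{dfn}

As in \cite{Calvert}, the decision procedure need not be uniform in $i$.
We identify a concept class with the family of its concepts.

\begin{dfn}
A \emph{scheme} is a sequence $S=(S_n:n\geq1)$, coded as one real, in which
$S_n$ is a sample of size $n$.  It is a \emph{$g$-scheme for $\sC$} if
$D(S_n,\sC)=O(g(n))$.  A \emph{rate} is a computable function from the
positive integers to the positive integers.
\end{dfn}

\begin{ex}
Read elements of $2^\omega$ as binary expansions, and let $\sC$ consist of
the intervals $[0,a]$ with $a\in[0,1]$ rational.  The samples
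$(1/n,2/n,\dots,1)$ form a computable scheme of discrepancy at most $1$.
\end{ex}

Our upper bounds will hold for all weakly effective classes, while our
lower bounds will use only clopen concepts.  The lower bounds rest on a
device from the completeness proof in \cite{Calvert}: a concept enumerated
by mistake can later be made empty.

\begin{lem}\label{clopen}
If a family of clopen sets has a $\emptyset'$-c.e.\ set of canonical codes,
then together with $\emptyset$ it is an effective concept class.
\end{lem}

\begin{proof}
Write the set of codes as $\{i:\exists u\,\forall v\,Q(i,u,v)\}$ with $Q$
computable.  Let $c_{i,u}$ be the clopen set with code $i$ if
$\forall v\,Q(i,u,v)$, and let it be empty otherwise.  These sets are
uniformly $\Pi^0_1$, and each is clopen, hence computable.
\end{proof}

To combine classes we use the disjoint cylinders $I_e=[0^e1]$.  The
\emph{copy of $c$ in $I_e$} is $\{0^e1x:x\in c\}$, and $\sC^{[e]}$ is the
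family of copies in $I_e$ of the members of $\sC$.

\begin{lem}\label{regions}
Let $d\geq1$.  For each $e$, let $\sC_e$ be a family of subsets of $I_e$
that contains $\emptyset$ and has VC dimension at most $d$.  Then
$\bigcup_e\sC_e$ has VC dimension at most $d$.
\end{lem}

\begin{proof}
A nonempty shattered set lies in one concept, and so in one $I_e$.  The
other families have only the empty trace on it, so $\sC_e$ shatters it.
\end{proof}

A finite collection of clopen sets cannot distinguish any point from all
the computable points, so computable points witness the VC dimension of a
class of clopen sets.  They need not supply even a mediocre sample.

\begin{prop}\label{chain}
There is an effective concept class $\sC$ of VC dimension $1$ such that
every sample $T$ of size $n$ with $D(T,\sC)<n/2$ contains a $2$-random
point.
\end{prop}

\begin{proof}
Let $P$ be a $\Pi^0_1(\emptyset')$ class of $2$-randoms with
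$\lambda(P)\geq1/2$.  Write $P=\bigcap_sP_s$ for a decreasing
$\emptyset'$-computable sequence of clopen sets.  The $P_s$ and $\emptyset$
form a chain, which has VC dimension $1$ and is effective by
Lemma~\ref{clopen}.  A sample as in the statement meets every $P_s$.  Being
finite, it meets $P$.
\end{proof}

\section{Bounding the Degrees of Sampling Schemes}

We can now state the question precisely.

\begin{prob}
For $d\geq1$ and a rate $g$, let $\sA_d(g)$ be the set of oracles that
compute a $g$-scheme for every effective concept class of VC dimension at
most $d$.  Describe $\sA_d(g)$.
\end{prob}

The scheme, the reduction, and the implied constant may all depend on the
class.  In this section we find members of $\sA_d(g)$, and in the next we
prove the matching lower bounds.

\begin{prop}\label{random}
Every $2$-random $R$ computes a scheme $T^R$ which is an $L$-scheme for
every weakly effective concept class of finite VC dimension.
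\end{prop}

\begin{proof}
Split the bits of $R$ computably into samples $R_0,R_1,\dots$, where $R_j$
has size $2^j$.  Let $T^R_n$ be the concatenation of those $R_j$ for which
$2^j$ occurs in the binary expansion of $n$.

Fix a class $\sC=(c_i)$ as in the statement.  By Theorem~\ref{conc}, there
is a computable sequence of integers $b_j=O(\sqrt{2^j\log(j+2)})$ such that
the set $W_j=\{R:D(R_j,\sC)>b_j\}$ has measure at most $(j+2)^{-2}$.  Now
$R\in W_j$ if and only if, for some integers $i,m$ and rational $p$, one of
the following holds:
\begin{enumerate}
\item at least $m$ points of $R_j$ lie in $c_i$, $\lambda(c_i)<p$, and
  $m-2^jp>b_j$;
\item at most $m$ points of $R_j$ lie in $c_i$, $\lambda(c_i)\geq p$, and
  $2^jp-m>b_j$.
\end{enumerate}
Each is a conjunction of $\Sigma^0_1$ and $\Pi^0_1$ conditions, so the
$W_j$ are uniformly $\Sigma^0_2$.  Since
$\lambda(\bigcup_{j\geq2^k}W_j)\leq2^{-k}$, a $2$-random lies in only
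finitely many $W_j$.  Hence
$D(T^R_n,\sC)\leq O(1)+\sum_{j\leq\log n}b_j=O(L(n))$.
\end{proof}

To do better, we select $n$ points from the much larger sample
$T^R_{n2^n}$.  Let $E_n$ be the set of $n$-element subsets of
$\{1,\dots,n2^n\}$.  For a system $\sT$ of subsets of $\{1,\dots,n2^n\}$,
put
\[G_n(\sT,b)=\left\{B\in E_n:\bigl||B\cap U|-2^{-n}|U|\bigr|\leq b
\text{ for all }U\in\sT\right\}.\]
The next lemma assembles known techniques: the rounding argument of Bohus
\cite{Bohus}, the tree structure of classes of dimension one \cite{BD}, and
repeated halving \cite{MWW}.

\begin{lem}\label{select}
For $d,q\geq1$ there is a constant $C$ such that, whenever $\sT$ is a union
of $q$ systems of VC dimension at most $d$ on $\{1,\dots,n2^n\}$, the set
$G_n(\sT,Cr_d^*(n))$ is nonempty.  If $q=1$, then $r_d^*$ may be replaced
by $r_d$.
\end{lem}

\begin{proof}
Let $r$ be $r_d$ if $q=1$ and $r_d^*$ otherwise.  Restrict $\sT$ to an
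arbitrary $m$-element set $Y$.  We first show that $\sT\cup\{Y\}$ has a
coloring of discrepancy $O(r(m))$.

If $d\geq2$, the Sauer--Shelah lemma bounds the number of traces on $k$
points by $q(k+1)^d+1$, and Theorem~\ref{mat} applies.

Let $d=1$ and $q>1$.  Regard $\{Y\}$ as one more system, put
$\delta=60(q+1)$, and start with $\chi=0$.  Suppose that
$W=\{y:|\chi(y)|<1\}$ has size $k>\delta$.  From each of the $q+1$ systems
choose a maximal family of traces on $W$ pairwise differing in at least
$\delta$ points.  By Theorem~\ref{haus}, at most $k/2$ sets are chosen.
Replace $\chi$ by a vertex of the polytope of functions $Y\to[-1,1]$ that
agree with $\chi$ outside $W$ and have the same sum as $\chi$ on each
chosen set.  At a vertex, at most $k/2$ values lie in $(-1,1)$.  Each trace
on $W$ is within $\delta$ points of a chosen set, so each $\chi(U)$ changes
by at most $2\delta$.  After at most $\log m$ such steps we have
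$k\leq\delta$, and we round the remaining values arbitrarily.  The
discrepancy is at most $2\delta\log(2m)$.

Let $d=q=1$, and suppose first that $\emptyset\in\sT$.  For points of
$\bigcup\sT$, write $x\preceq y$ if every member containing $y$ contains
$x$, breaking ties by a fixed linear order.  Leave the other points
isolated.  Two points of a common member are comparable, since they are not
shattered.  Thus $Y$ is a rooted forest, and each nonempty member of $\sT$
is a path starting at a root.  Color by the parity of the depth.  Partition
the forest into descending paths that end at leaves.  Each of these paths
has sum $0$ if its size is even, and sum equal to the color of its leaf if
its size is odd.  By recoloring leaves of the odd paths we obtain
$|\chi(Y)|\leq1$, while $|\chi(U)|\leq2$ for $U\in\sT$.  For a general
nonempty $\sT$, fix $U_0\in\sT$.  Apply the preceding construction to the
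sets $U\setminus U_0$ on $Y\setminus U_0$, and to the sets $U_0\setminus U$
on $U_0$.  Then $|\chi(Y)|\leq2$, and
$|\chi(U)|=|\chi(U\setminus U_0)+\chi(U_0)-\chi(U_0\setminus U)|\leq5$.

When $m$ is even, recoloring $|\chi(Y)|/2$ points makes the color classes
equal in size and at most doubles the discrepancy.  Starting from
$B_n=\{1,\dots,n2^n\}$, let $B_i$ be one color class of such a coloring of
$B_{i+1}$.  Then $|B_i|=n2^i$, and for $U\in\sT$,
\[\left|2^{-i}|B_i\cap U|-2^{-i-1}|B_{i+1}\cap U|\right|
=O\left(2^{-i}r(n2^{i+1})\right).\]
These errors have sum $O(r(n))$, so $B_0$ is as required.
\end{proof}

Let $R$ be $2$-random, and let $\sC$ be weakly effective of VC dimension at
most $d$.  Writing $T^R_{n2^n}=(x_1,\dots,x_{n2^n})$, put
\[\sT_n(\sC)=\bigl\{\{j:x_j\in c\}:c\in\sC\bigr\}.\]
This system has VC dimension at most $d$.  It is c.e.\ in $R'$, uniformly
in $n$, since $R'$ decides whether $x_j\in c_i$.  Thus for any rate $b$ the
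relation $B\in G_n(\sT_n(\sC),b(n))$ is $\Pi^0_1(R')$.  When this relation
holds, the sample $S_n=(x_j:j\in B)$ satisfies
\begin{equation}\label{sub}
D(S_n,\sC)\leq b(n)+2^{-n}D(T^R_{n2^n},\sC)=b(n)+O(1).
\end{equation}

\begin{prop}\label{PAupper}
If $A\gg\emptyset'$, then $A$ computes an $r_d$-scheme for every weakly
effective concept class $\sC$ of VC dimension at most $d$.
\end{prop}

\begin{proof}
Choose $A_0$ with $A\gg A_0\gg\emptyset'$.  Then $A_0$ computes
$\emptyset'$ and a $2$-random $R$, hence also $R'$.  By Lemma~\ref{select},
there is a rate $b=O(r_d)$ for which the $\Pi^0_1(A_0)$ class
$\prod_nG_n(\sT_n(\sC),b(n))$ is nonempty.  The oracle $A$ computes a
member of it, and \eqref{sub} applies.
\end{proof}

If $g/r_d^*$ tends to infinity, the selection has room for more and more
systems at once.  We use this room to avoid PA degrees, by a forcing
argument modeled on the one for compression functions in \cite{GMN}.

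\begin{prop}\label{notPA}
Let $g$ be a rate with $r_d^*=o(g)$.  There is an $A\geq_T\emptyset'$, not
PA over $\emptyset'$, which computes a single $g$-scheme for all weakly
effective concept classes of VC dimension at most $d$.
\end{prop}

\begin{proof}
Fix a $2$-random $R$ such that $Z=R\oplus\emptyset'$ is not PA over
$\emptyset'$.  Let $\sG_n$ be the family of all sets $G_n(\sT,g(n))$ with
$\sT$ of VC dimension at most $d$.  This finite family is computable from
$n$.  By Lemma~\ref{select}, there is a nondecreasing function $N$ such
that any $q$ members of $\sG_n$ have a common element when $n\geq N(q)$.
We will build $B\in\prod_{n\geq1}E_n$ and put $A=B\oplus Z$.

For $\sigma\in E_1\times\dots\times E_m$, a \emph{$q$-box above $\sigma$}
is a set $\{\sigma\}\times\prod_{n>m}F_n$ in which each $F_n$ is an
intersection of $q$ members of $\sG_n$, not necessarily distinct.  A
\emph{condition} is a triple $(\sigma,q,P)$, where $|\sigma|\geq N(q)$ and
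$P\subseteq[\sigma]$ is a $\Pi^0_1(Z)$ class containing a $q$-box above
$\sigma$.  In particular, $P$ is nonempty.  We begin with
$(\sigma,1,[\sigma])$ for any $\sigma$ of length $N(1)$, and shrink $P$ in
countably many steps.  Before each step we lengthen $\sigma$ along the box,
and restrict $P$ accordingly, so that $|\sigma|\geq N(2q)$.

There is one step for each weakly effective $\sC$ of VC dimension at most
$d$.  In it we pass to $(\sigma,2q,P')$, where
\[P'=\{B\in P:B(n)\in G_n(\sT_n(\sC),g(n))\text{ for all }n>|\sigma|\}.\]
This class is $\Pi^0_1(Z)$ because $R'\equiv_TZ$.  It contains a
$(q+1)$-box, which is also a $2q$-box.

There is also one step for each $\{0,1\}$-valued Turing functional
$\Gamma$.  Let $P_{k,i}$ be the set of $B\in P$ for which
$\Gamma^{B\oplus Z}(k)$ does not converge to $i$.  The $q$-boxes above
$\sigma$ are parametrized by the computable product
$\prod_{n>|\sigma|}\sG_n^q$ of finite sets.  All their factors are
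nonempty, so the boxes that meet the complement of $P_{k,i}$ form a
$\Sigma^0_1(Z)$ subset of this product.  By compactness, the statement that
$P_{k,i}$ contains no $q$-box above $\sigma$ is $\Sigma^0_1(Z)$, uniformly
in $k$ and $i$.

Suppose that, for some $k$, both $P_{k,0}$ and $P_{k,1}$ contain $q$-boxes
above $\sigma$.  Then $(\sigma,2q,P_{k,0}\cap P_{k,1})$ is a condition on
which $\Gamma^{B\oplus Z}(k)$ diverges, and we pass to it.  Otherwise $Z$
computes an $f:\mathbb N\to\{0,1\}$ such that no $P_{k,f(k)}$ contains such
a box.  Since $Z$ is not PA over $\emptyset'$, there is a $k$ with
$f(k)=\varphi_k^{\emptyset'}(k)$.  The box contained in $P$ then has a
member $B$ with $\Gamma^{B\oplus Z}(k)=\varphi_k^{\emptyset'}(k)$.  Take an
initial segment $\tau\succeq\sigma$ of $B$ that covers the use of this
computation, and pass to $(\tau,q,P\cap[\tau])$.

By compactness, some $B$ belongs to all the classes $P$ so obtained.  The
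steps of the second kind ensure that $B\oplus Z$ is not PA over
$\emptyset'$.  The steps of the first kind, together with \eqref{sub},
ensure that $B$ selects the required scheme.
\end{proof}

\section{Sharpness of the Thresholds}

The lower bounds of this section complete the proof of our main result.

\begin{thm}\label{main}
Let $d\geq1$, and let $g$ be a rate.
\begin{enumerate}
\item Suppose that $g=\Theta(r_d)$, or that $d=1$ and $g=o(\log n)$.  Then
  $A\in\sA_d(g)$ if and only if $A$ is PA over $\emptyset'$.
\item Suppose that $r_d^*=o(g)$ and $g=o(L)$.  Then
  \[\{A:A\gg\emptyset'\}\subsetneq\sA_d(g)\subsetneq
  \{A:A\text{ computes a $2$-random}\}.\]
  Moreover, $R\oplus\emptyset'\notin\sA_d(g)$ for almost every $R$.
\item Suppose that $L=O(g)$ and $g=o(n)$.  Then $A\in\sA_d(g)$ if and only
  if $A$ computes a $2$-random.
\end{enumerate}
The same statements hold if $\sA_d(g)$ is defined using weakly effective
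classes.
\end{thm}

For $d\geq2$ and $g=o(r_d)$ the set $\sA_d(g)$ is empty, by Alexander's
lower bound for half-spaces \cite{Alexander}; see the remark after
Lemma~\ref{fourier}.  The theorem does not decide whether a PA degree over
$\emptyset'$ is necessary when $d=1$ and $g=\Theta(\log n)$.

Part (3) follows from Propositions~\ref{chain} and~\ref{random}.  Part (2)
follows from Propositions~\ref{chain}, \ref{PAupper}, and~\ref{notPA},
together with Proposition~\ref{LIL} below.  Part (1) follows from
Proposition~\ref{PAupper}, together with Propositions~\ref{dimone}
and~\ref{dimd} below.

\subsection{The Iterated Logarithm}

Following an idea of Bakhvalov \cite{Bakhvalov}, we defeat a probabilistic
algorithm with a concept chosen at random.  To gain the factor
$\sqrt{\log\log n}$, we use the same concept against many sample sizes.

\begin{lem}\label{signs}
Let $Y=\sum_a\epsilon_am_a$ be a finite sum, where the $\epsilon_a$ are
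independent uniform signs and the $m_a$ are nonnegative integers.
\begin{enumerate}
\item With probability at least $3/16$, we have
  $|Y|\geq\frac12(\sum_am_a^2)^{1/2}$.
\item Suppose that $\sum_am_a\geq M>0$, that $u$ is a positive integer, and
  that $8t^2/M\leq u$ and $0<t\leq M/(2u)$.  Then
  $\Pr[Y\geq t]\geq(3/32)^u$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (1) is the Paley--Zygmund inequality for $Y^2$, since
$\mathbb EY^4\leq3(\mathbb EY^2)^2$.  In part (2), if some $m_a\geq t$, the
probability is at least $1/4$.  Otherwise every $m_a$ is less than
$M/(2u)$, so we can greedily partition the indices into $u$ groups, each of
total weight at least $M/(2u)$.  By part (1), symmetry, and the inequality
$m_a^2\geq m_a$, each group contributes at least $\frac12\sqrt{M/(2u)}$
with probability at least $3/32$.  If all of them do, then
$Y\geq\sqrt{uM/8}\geq t$.
\end{proof}

\begin{lem}\label{split}
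Let $g=o(L)$ be a rate, and let $e,K\in\mathbb N$.  There is an $\ell>e$
with the following property.  Split $I_e$ into sets $c^+$ and $c^-$ by
assigning each of its cylinders of length $\ell$ with an independent fair
coin.  Then for every scheme $S$, with probability at least $1/8$ there is
an $n$ such that $D(S_n,\{c^+,c^-\})>Kg(n)$.
\end{lem}

\begin{proof}
Put $p=\lambda(I_e)$, and let
\[n_j=2^{j^2},\qquad t_j=2Kg(n_j)+1,\qquad M_j=pn_j/4,\qquad
u_j=\lceil8t_j^2/M_j\rceil.\]
Then $t_j^2=o(n_j\log j)$ and $u_j=o(\log j)$.  Choose $j_0\geq1$ such that
for all $j\geq j_0$,
\[t_j\leq\frac{M_j}{2u_j}\qquad\text{and}\qquad
2t_j\leq\frac{M_j}{\sqrt{2n_{j-1}}}.\]
Since $(3/32)^{u_j}\geq1/j$ for large $j$, there is a $j_1$ with
$\prod_{j=j_0}^{j_1}(1-(3/32)^{u_j})\leq1/2$.  Choose $\ell>e$ with
$2^\ell\geq16n_{j_1}^2$.  From now on, indices $i$ and $j$ lie in
$[j_0,j_1]$.

Fix $S$.  For each cylinder $a\subseteq I_e$ of length $\ell$, let
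$\epsilon_a$ be its sign, and let $m_j(a)$ be the number of points of
$S_{n_j}$ in it.  Put $Y_j=\sum_a\epsilon_am_j(a)$.  If
$\sum_am_j(a)<2M_j$ for some $j$, then $|D(S_{n_j},I_e)|>2M_j>2Kg(n_j)$,
and every splitting works.  Assume this does not happen.  Call $a$
\emph{old at $j$} if $m_i(a)>0$ for some $i<j$, and \emph{new} otherwise.
At most $2n_{j-1}$ cylinders are old at $j$.

Suppose that for some $j$ the old cylinders carry at least $M_j$ points of
$S_{n_j}$.  By Cauchy--Schwarz, $(\sum_am_j(a)^2)^{1/2}\geq2t_j$.  Hence
$|Y_j|\geq t_j$ with probability at least $3/16$.

Otherwise, for every $j$ the new cylinders carry at least $M_j$ points.
Condition on the signs of the cylinders that are old at $j$.  These
determine $Y_i$ for all $i<j$, as well as the old part of $Y_j$.  By
Lemma~\ref{signs}(2) and symmetry, the conditional probability that
$|Y_j|\geq t_j$ is at least $(3/32)^{u_j}$.  By the choice of $j_1$, some
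$j$ has $|Y_j|\geq t_j$ with probability at least $1/2$.

In either case the probability is at least $3/16$.  Finally,
\[D(S_{n_j},c^+)-D(S_{n_j},c^-)=Y_j-n_j2^{-\ell}\sum_a\epsilon_a.\]
By Chebyshev's inequality, with probability at least $15/16$ the last term
has absolute value less than $1$ for all $j$.  So with probability at least
$1/8$, the left side exceeds $2Kg(n_j)$ in absolute value for some $j$.
\end{proof}

\begin{prop}\label{LIL}
For each rate $g=o(L)$ there is an effective concept class $\sC$ of VC
dimension at most $1$ such that, for almost every $R$, the oracle
$R\oplus\emptyset'$ computes no $g$-scheme for $\sC$.
\end{prop}

\begin{proof}
Let $e$ code a pair $(\Phi,K)$ of a Turing functional and an integer.  Say
that a splitting of $I_e$ into clopen sets $c^+,c^-$ \emph{defeats} $R$ if
$\Phi^{R\oplus\emptyset'}$ outputs enough bits of some sample $S_n$ to show
that $D(S_n,\{c^+,c^-\})>Kg(n)$.  Using $\emptyset'$, search for a
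splitting that defeats a set of measure greater than $1/10$, and enumerate
the two parts of the first one found.  Doing this for all $e$ gives, by
Lemma~\ref{clopen}, an effective class $\sC$.  Its members are pairwise
disjoint, so its VC dimension is at most $1$.

Suppose that the conclusion fails.  Then for some $(\Phi,K)$, the set $W$
of $R$ for which $\Phi^{R\oplus\emptyset'}$ is a scheme $S$ with
$D(S_n,\sC)\leq Kg(n)$ for all $n$ has positive measure.  By the Lebesgue
density theorem, after building a finite prefix into $\Phi$ we may assume
that $\lambda(W)>9/10$.  By Lemma~\ref{split} and Fubini's theorem, some
splitting defeats a set of measure at least $\lambda(W)/8>1/10$.  The
search for this pair therefore succeeds.  But the set defeated by the
splitting it finds is disjoint from $W$, a contradiction.
\end{proof}

\subsection{Dimension One}

We use a variant of P\'alv\"olgyi's two set systems of bounded discrepancy
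whose union has logarithmic discrepancy \cite{Pal}; see
\cite[Section 5]{Mat13}.  No sample is good for both, and so a good sample
reveals a system that has not been enumerated.

\begin{prop}\label{dimone}
For each rate $g=o(\log n)$ there is an effective concept class of VC
dimension $1$ all of whose $g$-schemes are PA over $\emptyset'$.
\end{prop}

\begin{proof}
Given $e$, compute $h$ with $h>4e\,g(2^{h+e})$, and put $n=2^{h+e}$.  There
are $2^h$ cylinders of length $h+e+1$ in $I_e$, each of measure $1/(2n)$.
Assign distinct ones $a_\sigma$ to the binary strings $\sigma$ of length
less than $h$.  For $v\in2^h$ and $i\in\{0,1\}$, let
\[c_{v,i}=\bigcup\{a_\sigma:\sigma i\preceq v\},\qquad
\sC_{e,i}=\{c_{v,i}:v\in2^h\}\cup\{\emptyset\}.\]
If two points lie in one $c_{v,i}$, they lie in cylinders $a_\sigma$ and
$a_\tau$ with, say, $\sigma=\tau$ or $\sigma i\preceq\tau$.  Every member
of $\sC_{e,i}$ that contains the second point then contains the first.  So
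$\sC_{e,i}$ has VC dimension $1$.

Let $\sC$ be the union of the $\sC_{e,i}$ for which
$\varphi_e^{\emptyset'}(e)=i$.  It is an effective class of VC dimension
$1$, by Lemmas~\ref{clopen} and~\ref{regions}.  Suppose that
$D(S_m,\sC)\leq Kg(m)$ for all $m$.  Given $e$, define $v\in2^h$ one bit at
a time: having defined $\sigma\prec v$, let the next bit be $1$ if $S_n$
meets $a_\sigma$, and $0$ otherwise.  In the first case
$D(S_n,a_\sigma)\geq1/2$, and in the second $D(S_n,a_\sigma)=-1/2$.  Let
$f(e)$ be the least bit that occurs at least $h/2$ times in $v$.  Then
$f\leq_TS$, and
\[|D(S_n,c_{v,f(e)})|\geq h/4>e\,g(n).\]
For $e\geq K$ this rules out $\varphi_e^{\emptyset'}(e)=f(e)$.  A finite
modification of $f$ shows that $S\gg\emptyset'$.
\end{proof}

\subsection{The Optimal Rate in Higher Dimensions}

Fix $d\geq2$.  The preceding argument is no longer available, since by
Lemma~\ref{select} a finite union of classes costs only a constant factor.
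Instead we construct classes $\sH^z$, for $z\in2^\omega$, such that a
scheme can attain the optimal rate with a given constant for only finitely
many $z$.  They are obtained by scrambling the half-spaces at a sparse
sequence of scales.

Let $V=\{0,1\}^d$, and identify $V^\omega$ with $2^\omega$.  Define
$\beta:V^\omega\to[0,1]^d$ by $\beta(y)=\sum_{k\geq0}2^{-k-1}y(k)$, and use
the same formula for finite strings.  For $w\in V^s$, the map $\beta$ sends
$[w]$ onto the cube $\beta(w)+2^{-s}[0,1]^d$.  Let $H_0,H_1,\dots$
effectively list the half-spaces
\[\{\xi\in\mathbb R^d:\xi_d\leq a_1\xi_1+\dots+a_{d-1}\xi_{d-1}+a_d\}\]
with rational coefficients.  This family has VC dimension at most $d$.
Indeed, given points $\xi^0,\dots,\xi^d$, there is a nonzero affine
dependence $(\alpha_l)$ among their projections to the first $d-1$
coordinates, and we may assume that $\sum_l\alpha_l\xi^l_d\leq0$.  No $H_i$
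omits exactly the points with $\alpha_l>0$, as this would give
$\sum_l\alpha_l\xi^l_d>0$.

A \emph{task} is a tuple $(b,\rho_1,\dots,\rho_k)$, where $b\geq1$,
$k=(2^{db})!$, and the $\rho_l$ are distinct binary strings of equal
length.  List the tasks computably, and let $b_j$ be the first entry of the
$j$th.  Choose a computable sequence $(s_j)$ of natural numbers with
\[s_{j+1}\geq s_j+b_j\qquad\text{and}\qquad
2^{s_{j+1}}\geq2^j\prod_{i\leq j}(2^{db_i})!.\]
Define $\psi^z:V^\omega\to V^\omega$ as follows.  If the $j$th task is
$(b,\rho_1,\dots,\rho_k)$ and $\rho_l\prec z$, apply the $l$th permutation
of $V^b$, in a fixed effective order, to the block of digits in positions
$s_j,\dots,s_j+b-1$.  Leave all other digits unchanged.  The map
$(z,y)\mapsto\psi^z(y)$ is computable, and $\psi^z$ induces a permutation
of each $V^{s_j}$.

To obtain clopen concepts, we avoid the boundaries of the half-spaces.

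\begin{lem}\label{gamma}
There is a total computable $\gamma:2^\omega\to V^\omega$ such that the
image measure $\mu=\gamma_*\lambda$ satisfies $\mu\leq2\lambda$, and
$\beta\psi^z\gamma(x)\notin\partial H_i$ for all $x$, $z$, and $i$.
\end{lem}

\begin{proof}
By compactness, the sets
$N_i=\{y:\exists z\ \beta\psi^z(y)\in\partial H_i\}$ are uniformly
$\Pi^0_1$.  For fixed $i$, the hyperplane $\partial H_i$ meets a proportion
$O(2^{-s})$ of the closed dyadic cubes of side $2^{-s}$.  The maps $\psi^z$
induce at most $2^{s_{j+1}-j}$ different permutations of $V^{s_{j+1}}$.
Thus $\lambda(N_i)=O(2^{-j})$ for all $j$, and $N_i$ is null.

We can therefore compute $0=\ell_0<\ell_1<\cdots$ and sets
$U_i\supseteq N_i$, where $U_i$ is a union of cylinders of binary length
$\ell_{i+1}$ and $\lambda(U_i)\leq2^{-\ell_i-i-3}$.  For any string of
length $\ell_i$, a proportion at least $1-2^{-i-3}$ of its extensions of
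length $\ell_{i+1}$ avoid $U_i$.  Having output $\ell_i$ bits, $\gamma$
reads a fresh finite block of input and uses it to select one of these
extensions.  With a long enough block, each is selected with probability at
most $(1+2^{-i-2})2^{\ell_i-\ell_{i+1}}$.  The range of $\gamma$ misses
every $N_i$, and $\mu\leq2\lambda$ because $\prod_i(1+2^{-i-2})<2$.
\end{proof}

Now put
\[c^z_i=\{x:\beta\psi^z\gamma(x)\in H_i\},\qquad
\sH^z=\{c^z_i:i\in\mathbb N\}.\]
By Lemma~\ref{gamma}, the relation $x\in c^z_i$ and its negation are both
$\Sigma^0_1$.  So $c_i^z$ is clopen, and its code is uniformly computable
from $i$ and $z$.  Each $\sH^z$ contains $\emptyset$ and $2^\omega$, and
has VC dimension at most $d$.

Fix a smooth function $\zeta\geq0$, not identically zero, with compact
support in $(0,1)^d$.  For $w\in V^s$ let
$\zeta_w(\xi)=\zeta(2^s(\xi-\beta(w)))$.  In the next two lemmas, $C$ and
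$\kappa$ are positive constants depending only on $d$ and $\zeta$, and $C$
may change from line to line.  The first lemma is a form of the classical
method for bounding half-space discrepancy from below
\cite{Alexander,BeckChen}.

\begin{lem}\label{fourier}
Let $\nu$ be a finite signed measure on $[0,1]^d$ of total mass $0$, with
$|\nu(H_i)|\leq\Delta$ for all $i$.  Then for every $s$,
\[\sum_{w\in V^s}\left(\int\zeta_w\,d\nu\right)^2\leq C2^s\Delta^2.\]
\end{lem}

\begin{proof}
For a unit vector $\theta$, let
$F_\theta(t)=\nu\{\xi:\theta\cdot\xi\leq t\}$.  This vanishes when
$|t|>\sqrt d$.  Suppose that $\theta_d\neq0$.  For all but countably many
$t$ the bounding hyperplane is $|\nu|$-null, and then the half-space or its
complement is a limit of sets $H_i$, pointwise $|\nu|$-almost everywhere.
Hence $|F_\theta|\leq\Delta$ almost everywhere.  The Fourier transforms
satisfy $|\hat\nu(r\theta)|=r|\hat F_\theta(r)|$ for $r>0$.  By polar
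coordinates and Plancherel's theorem,
\[\int_{\mathbb R^d}\frac{|\hat\nu(\eta)|^2}{|\eta|^{d+1}}\,d\eta
=\int_{|\theta|=1}\int_0^\infty|\hat F_\theta(r)|^2\,dr\,d\theta
\leq C\Delta^2.\]

Put $\alpha_w=\int\zeta_w\,d\nu$, $\Lambda=\sum_w\alpha_w^2$, and
$f=\sum_w\alpha_w\zeta_w$.  The $\zeta_w$ have disjoint supports.  Applying
Plancherel's theorem to the derivatives of $f$ of order $k$, for $k=0$ and
$k=d+1$, we get $\int|\eta|^{2k}|\hat f|^2\leq C2^{s(2k-d)}\Lambda$.  By
Cauchy--Schwarz, $\int|\eta|^{d+1}|\hat f|^2\leq C2^s\Lambda$.  A second
application of Cauchy--Schwarz gives
\[\Lambda=\int f\,d\nu\leq C\int|\hat f|\,|\hat\nu|
\leq C\Delta\sqrt{2^s\Lambda},\]
and the lemma follows.
\end{proof}

The lemma recovers Alexander's bound for the effective class
$\{\beta^{-1}(H_i):i\in\mathbb N\}$.  Given $n$ points of $[0,1]^d$, let
$\nu$ be their counting measure minus $n$ times Lebesgue measure, and take
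the least $s$ with $2^{ds}\geq2n$.  At least $n$ of the open cubes are
empty, and each of these contributes at least a fixed positive amount to
the sum.  Thus $\Delta=\Omega(r_d(n))$.  We now show that the constant in
such a bound becomes arbitrarily large when a scheme has to serve many of
the classes $\sH^z$.

\begin{lem}\label{finite}
For every scheme $S$ and all $e,K\in\mathbb N$, the set
\[X_e=\{z:D(S_n,(\sH^z)^{[e]})\leq Kr_d(n)\text{ for all }n\}\]
is finite.
\end{lem}

\begin{proof}
We first remove the dependence on $I_e$.  If $X_e$ is nonempty, then
$|D(S_n,I_e)|\leq Kr_d(n)$ for all $n$.  For $n=2^{e+1}m$, take the points
of $S_n$ in $I_e$, delete their prefix $0^e1$, and add or remove at most
$Kr_d(n)$ points to obtain a sample of size $m$.  This sample has
discrepancy at most $2^{e+2}Kr_d(m)$ on $\sH^z$ for every $z\in X_e$.
After changing $S$ and $K$, it therefore suffices to show that only
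finitely many $z$ satisfy $D(S_n,\sH^z)\leq Kr_d(n)$ for all $n$.

Suppose that infinitely many do.  Let the integer $t$ be large in terms of
$K$, and let $b$ be large in terms of $t$.  Put $M=2^{db}$ and $k=M!$, and
take $k$ distinct such reals $z_1,\dots,z_k$.  Some task, say the $j$th,
consists of $b$ and initial segments of $z_1,\dots,z_k$.  The maps
$\psi^{z_l}$ then act on the $j$th block by permutations
$\pi_1,\dots,\pi_k$, which are all the permutations of $V^b$.  Put $s=s_j$
and $n=t2^{ds}$, and let
\[\nu=\sum_{x\in S_n}\delta_{\gamma(x)}-n\mu,\qquad
\nu_l=(\beta\psi^{z_l})_*\nu,\qquad
\Lambda_l=\sum_{w\in V^s}\left(\int\zeta_w\,d\nu_l\right)^2,\]
where points are counted with multiplicity.  Each $\nu_l$ has total mass
$0$, and $\nu_l(H_i)=D(S_n,c_i^{z_l})$.  By Lemma~\ref{fourier},
\begin{equation}\label{upper}
\Lambda_l\leq CK^22^sn^{1-1/d}=CK^2t^{-1/d}n.
\end{equation}

We next bound the average of the $\Lambda_l$ from below.  For $w\in V^s$
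and $a\in V^b$, write $v_w=\nu([w])$ and $v_{wa}=\nu([wa])$.  Since
$\mu\leq2\lambda$, we have $n\mu([w])\leq2t$ and
$n\mu([wa])\leq2t/M\leq1/2$.  If $[wa]$ contains $m$ of the points
$\gamma(x)$, it follows that $v_{wa}^2\geq m/4$.  Consequently,
\begin{equation}\label{counts}
\sum_{w,a}v_{wa}^2\geq n/4\qquad\text{and}\qquad
|\nu|([w])\leq|v_w|+4t.
\end{equation}

Let $w'$ be the image of $w$ under the permutation of $V^s$ induced by
$\psi^{z_l}$.  The function $\zeta_{w'}\circ\beta\circ\psi^{z_l}$ vanishes
outside $[w]$.  On $[wa]$ it is within $C2^{-b}$ of
$\zeta(\beta(\pi_la))$, because $\zeta$ is Lipschitz.  Thus, writing
$Y_{w,l}=\sum_av_{wa}\zeta(\beta(\pi_la))$, we have
\begin{equation}\label{error}
\left|\int\zeta_{w'}\,d\nu_l-Y_{w,l}\right|\leq C2^{-b}(|v_w|+4t).
\end{equation}
Let $\bar\zeta$ and $\varsigma^2$ be the mean and variance of
$\zeta(\beta(a))$ for $a$ uniform in $V^b$.  Both tend to positive limits
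as $b\to\infty$.  For a uniformly random permutation $\pi$ of $V^b$,
distinct terms $\zeta(\beta(\pi a))$ have covariance $-\varsigma^2/(M-1)$.
So for large $b$,
\[\frac1k\sum_lY_{w,l}^2
=\bar\zeta^{\,2}v_w^2+\frac{\varsigma^2}{M-1}
\left(M\sum_av_{wa}^2-v_w^2\right)
\geq\kappa\left(v_w^2+\sum_av_{wa}^2\right).\]
Sum this over $w$, and use \eqref{counts}, \eqref{error}, and the
inequality $(x+y)^2\geq x^2/2-y^2$.  Since $t^22^{ds}=tn$, we obtain
\[\frac1k\sum_l\Lambda_l\geq
\frac\kappa2\left(\sum_wv_w^2+\frac n4\right)
-C4^{-b}\left(\sum_wv_w^2+tn\right)\geq\frac{\kappa n}{16},\]
provided that $b$ is large enough in terms of $t$.  Together with
\eqref{upper}, this gives $\kappa/16\leq CK^2t^{-1/d}$, which is false for
large $t$.
\end{proof}

The coding and the division into cases in our last proof are adapted from
\cite[Proposition 2.8]{GMN}.  The members of $X_e$ take the place of the
atoms of a martingale.

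\begin{prop}\label{dimd}
For each $d\geq2$ there is an effective concept class of VC dimension at
most $d$ all of whose $r_d$-schemes are PA over $\emptyset'$.
\end{prop}

\begin{proof}
Let $Q$ be the set of $z\in2^\omega$ with
$z(e)\neq\varphi_e^{\emptyset'}(e)$ whenever the latter is defined.  Write
$Q=\bigcap_sQ_s$ for a decreasing $\emptyset'$-computable sequence of
nonempty clopen sets, and fix a $\emptyset'$-computable enumeration of
$\emptyset''$.  If $e$ enters $\emptyset''$ at stage $s$, let $z_e$ be the
leftmost member of $Q_s$.  Put
\[\sC=(\sH^{\emptyset'})^{[0]}\cup
\bigcup_{e\in\emptyset''}(\sH^{z_e})^{[e+1]}.\]
By Lemmas~\ref{clopen} and~\ref{regions}, this is an effective concept
class of VC dimension at most $d$.

Suppose that $D(S_n,\sC)\leq Kr_d(n)$ for all $n$, where $K$ is an integer.
The sets $X_e$ of Lemma~\ref{finite} are uniformly $\Pi^0_1(S)$.  They are
finite, so $S$ computes each of their members.  Since $\emptyset'\in X_0$,
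we have $S\geq_T\emptyset'$.

If some $X_{e+1}$ meets $Q$, then $S$ computes a member of $Q$, and so
$S\gg\emptyset'$.  Otherwise, by compactness, $S$ computes a function $f$
such that $X_{e+1}\cap Q_{f(e)}=\emptyset$ for all $e$.  If $e$ enters
$\emptyset''$ at stage $s$, then $z_e\in X_{e+1}\cap Q_s$, so $s<f(e)$.
Hence $S\geq_T\emptyset''$, and again $S\gg\emptyset'$.
\end{proof}

This completes the proof of Theorem~\ref{main}.

\begin{thebibliography}{99}

\bibitem{Ackerman}
N.~Ackerman, J.~Asilis, J.~Di, C.~Freer, and J.-B. Tristan, \emph{On
computable learning of continuous features}, arXiv:2111.14630, 2021.

\bibitem{Agarwal}
S.~Agarwal, N.~Ananthakrishnan, S.~Ben-David, T.~Lechner, and R.~Urner,
\emph{On learnability with computable learners}, Algorithmic Learning
Theory, Proceedings of Machine Learning Research, vol.~117, 2020.

\bibitem{Alexander}
R.~Alexander, \emph{Geometric methods in the study of irregularities of
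distribution}, Combinatorica \textbf{10} (1990), 115--136.

\bibitem{Bakhvalov}
N.~S. Bakhvalov, \emph{On the approximate calculation of multiple
integrals}, Journal of Complexity \textbf{31} (2015), 502--516, translated
from the Russian original of 1959.

\bibitem{BG}
V.~Becher and S.~Grigorieff, \emph{Randomness and uniform distribution
modulo one}, Information and Computation \textbf{285} (2022), 104857.

\bibitem{BeckChen}
J.~Beck and W.~W.~L. Chen, \emph{Irregularities of distribution}, Cambridge
University Press, 1987.

\bibitem{BD}
S.~Ben-David, \emph{2 notes on classes with Vapnik-Chervonenkis dimension
1}, arXiv:1507.05307, 2015.

\bibitem{BP}
L.~Bienvenu and C.~P. Porter, \emph{Deep $\Pi^0_1$ classes}, Bulletin of
Symbolic Logic \textbf{22} (2016), 249--286.

\bibitem{BEHW}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth,
\emph{Learnability and the Vapnik-Chervonenkis dimension}, Journal of the
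ACM \textbf{36} (1989), 929--965.

\bibitem{Bohus}
G.~Bohus, \emph{On the discrepancy of 3 permutations}, Random Structures
and Algorithms \textbf{1} (1990), 215--220.

\bibitem{Calvert}
W.~Calvert, \emph{PAC learning, VC dimension, and the arithmetic
hierarchy}, Archive for Mathematical Logic \textbf{54} (2015), 871--883;
arXiv:1406.1111.

\bibitem{DKRS}
V.~Delle Rose, A.~Kozachinskiy, C.~Rojas, and T.~Steifer, \emph{Find a
witness or shatter: the landscape of computable PAC learning}, Conference
on Learning Theory, Proceedings of Machine Learning Research, vol.~195,
2023.

\bibitem{DL}
L.~Devroye and G.~Lugosi, \emph{Combinatorial methods in density
estimation}, Springer, 2001.

\bibitem{DH}
R.~G. Downey and D.~R. Hirschfeldt, \emph{Algorithmic randomness and
complexity}, Springer, 2010.

\bibitem{GMN}
N.~Greenberg, J.~S. Miller, and A.~Nies, \emph{Highness properties close to
PA completeness}, Israel Journal of Mathematics \textbf{244} (2021),
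419--465; numbering as in arXiv:1912.03016.

\bibitem{Haussler}
D.~Haussler, \emph{Sphere packing numbers for subsets of the Boolean
$n$-cube with bounded Vapnik-Chervonenkis dimension}, Journal of
Combinatorial Theory, Series A \textbf{69} (1995), 217--232.

\bibitem{JS}
C.~G. Jockusch, Jr. and R.~I. Soare, \emph{$\Pi^0_1$ classes and degrees of
theories}, Transactions of the American Mathematical Society \textbf{173}
(1972), 33--56.

\bibitem{Mat95}
J.~Matou\v{s}ek, \emph{Tight upper bounds for the discrepancy of
half-spaces}, Discrete and Computational Geometry \textbf{13} (1995),
593--601.

\bibitem{Mat13}
J.~Matou\v{s}ek, \emph{The determinant bound for discrepancy is almost
tight}, Proceedings of the American Mathematical Society \textbf{141}
(2013), 451--460.

\bibitem{MWW}
J.~Matou\v{s}ek, E.~Welzl, and L.~Wernisch, \emph{Discrepancy and
approximations for bounded VC-dimension}, Combinatorica \textbf{13} (1993),
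455--466.

\bibitem{Pal}
D.~P\'alv\"olgyi, \emph{Indecomposable coverings with concave polygons},
Discrete and Computational Geometry \textbf{44} (2010), 577--588.

\bibitem{Simpson}
S.~G. Simpson, \emph{Degrees of unsolvability: a survey of results},
Handbook of Mathematical Logic, North-Holland, 1977, pp.~631--652.

\bibitem{Sterkenburg}
T.~F. Sterkenburg, \emph{On characterizations of learnability with
computable learners}, Conference on Learning Theory, Proceedings of Machine
Learning Research, vol.~178, 2022.

\bibitem{VC}
V.~N. Vapnik and A.~Ya. Chervonenkis, \emph{On the uniform convergence of
relative frequencies of events to their probabilities}, Theory of
Probability and its Applications \textbf{16} (1971), 264--280.

\end{thebibliography}

\end{document}
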